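# Sharp Accuracy Bounds for Scalarizations of Set Optimization Problems with Finite Values

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how accurately a scalarized problem must be solved in order to obtain $\varepsilon$-minimal, and not only weak minimal, solutions of a set optimization problem with the lower set ordering. The objective values are sets of at most $n$ points in a fixed order interval of a $d$-dimensional space, ordered by a closed, pointed, solid and convex cone. The scalarization mapping is normalized and has to serve all such problems. For fixed $n$, the best tolerance that any mapping admits is of exact order $\varepsilon^{\min\{n,d\}}$ if the cone is polyhedral, and of exact order $\varepsilon^{\min\{n,r\}}/\log^{\max\{n-r,0\}}(1/\varepsilon)$ if it is a nonpolyhedral symmetric cone of rank $r$. For an arbitrary cone and $n\ge2$, we determine it through products of Gerstewitz functionals, up to a factor of order $\log^{n-2}(1/\varepsilon)$ that cannot be reduced in general. In particular, no mapping has a linear tolerance when $n,d\ge2$.

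**Keywords** Set optimization · Nonlinear scalarization · Approximate minimality · Strict monotonicity · Symmetric cones

**Mathematics subject classification:** 49J53 · 90C29 · 06A07

## 1 Introduction

A standard way of solving a set optimization problem is to compose its objective with a real-valued mapping defined on sets (see [8–12]). The resulting scalar problem is usually solved only approximately, so one needs to know how a scalar error is transferred to the original problem. We determine the best possible transfer for minimal solutions when the objective values have bounded cardinality. Such problems arise, for instance, in multiobjective optimization with finitely many scenarios (see [2]).

Hamel and Löhne [11] extended the Gerstewitz functional [7] to sets, and Hernández and Rodríguez-Marín [12] characterized minimal and weak minimal solutions by a mapping of the same type. Gutiérrez, Jiménez and Novo [10] proved that both mappings coincide, and identified the monotonicity and order representing properties behind these characterizations (see also [8, 9]). For cone-compact values, they represented the weak minimal solutions as a union of scalar solution sets [10, Corollary 4.4(a)]. This representation is stable: by [10, Theorem 3.5(c), (d)], a scalar error smaller than $\varepsilon$ excludes every uniform improvement of size $\varepsilon$. Their condition for minimal solutions [10, Corollary 4.4(b)] is of another kind. It requires the scalar solution to be unique up to equivalence, which an approximate solution does not reveal.

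A representation of the minimal solutions as a union calls for strictly monotone mappings in the sense of [10, Definition 3.1(d)]. In vector optimization they are obtained by adding a small linear term to the Gerstewitz functional (see Steuer and Choo [15] and Wierzbicki [17]), and errors are again transferred linearly. For finite sets and the componentwise order, strictly monotone mappings are known as Pareto compliant indicators. Examples are the hypervolume (see [18]), the integral R2 indicator (see [14]) and the magnitude indicator of Emmerich [5]. Zitzler et al. [18] also proved that finitely many indicators cannot characterize the set ordering. These results are qualitative, and we are not aware of earlier bounds on the accuracy that every scalarization of sets must demand.

Consider problems whose values have at most $n$ points and lie in a fixed order interval of a $d$-dimensional space. Let $\delta_n(\varepsilon)$ be the largest scalar tolerance that guarantees $\varepsilon$-minimality in all of them, for the best mapping with oscillation at most one. For fixed $n$ and a fixed closed, pointed, solid and convex ordering cone, we prove that

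$$
\delta_n(\varepsilon)\asymp
\begin{cases}
\varepsilon^{\min\{n,d\}} & \text{for polyhedral cones},\\[2pt]
\varepsilon^{\min\{n,r\}}\big/\log^{\max\{n-r,0\}}(1/\varepsilon) & \text{for nonpolyhedral symmetric cones of rank } r.
\end{cases}
$$

For example, for $n\ge 2$ the Lorentz cone gives $\varepsilon^2/\log^{n-2}(1/\varepsilon)$ in every dimension $d\ge3$. For a general cone we determine $\delta_n(\varepsilon)$ up to a logarithmic factor, and we show that it is $O(\varepsilon^2)$ whenever $n,d\ge2$. Hence the stable representation of [10] has no counterpart for minimal solutions, whichever mapping replaces that of Hamel and Löhne.

Section 2 contains the problem, the notion of tolerance and two lemmas on ordering cones. In Sect. 3 we estimate how many times a set of $n$ points can be improved by $\varepsilon$, which is the main step. In Sect. 4 these estimates are applied to scalarization processes, and Sect. 5 gives the conclusions.

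## 2 Preliminaries

Let $Y$ be a real linear space of finite dimension $d\geq 1$, let $D\subset Y$ be a closed, pointed, solid and convex cone, and fix $q\in\operatorname{int}D$. We write $y\le z$ if $z-y\in D$, and $[y,z]:=(y+D)\cap(z-D)$. By $D^+(q)$ we denote the set of linear functionals $\lambda$ that are nonnegative on $D$ and satisfy $\lambda(q)=1$. The Gerstewitz functional with direction $w\in\operatorname{int}D$ is (see [7] and [10, (1)])

$$
s_w(y):=\inf\{t\in\mathbb R: y\le tw\}=\max\{\lambda(y)/\lambda(w):\lambda\in D^+(q)\}.\tag{1}
$$

It is nondecreasing in $y$, and $s_w(y+tw)=s_w(y)+t$. For $y\in D$ it is nonincreasing in $w$.

For nonempty finite sets $M,A\subset Y$ we write $M\precsim A$ if $A\subset M+D$, and $M\prec A$ if in addition $A\not\precsim M$. A real-valued mapping $\varphi$ on a family of such sets is *monotone* if $M\precsim A$ implies $\varphi(M)\le\varphi(A)$, and *strictly monotone* if $M\prec A$ implies $\varphi(M)<\varphi(A)$. It is *translative* if $\varphi(M+tq)=\varphi(M)+t$ for all $t\in\mathbb R$. By [10, Theorems 3.5 and 3.10], the Hamel–Löhne mapping

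$$
\Phi_A(M):=\inf\{t\in\mathbb R: M\precsim tq+A\}=\max_{y\in A}\min_{z\in M}s_q(z-y)\tag{2}
$$

is monotone and translative. Moreover, $\Phi_A(A)=0$, and $\Phi_A(M)\le0$ if and only if $M\precsim A$.

Let $\mathcal Y_n$ be the family of nonempty subsets of $[0,q]$ with at most $n$ points. We consider the problem

$$
\operatorname{Min}\{F(x):x\in S\},\tag{P}
$$

where $S$ is a nonempty set and $F:S\to\mathcal Y_n$. A point $x_0\in S$ is a minimal solution, denoted by $x_0\in\mathrm M^l(F,S)$, if no $x\in S$ satisfies $F(x)\prec F(x_0)$. The set of minimizers of $\varphi\circ F$ on $S$ is denoted by $\mathrm S(\varphi\circ F,S)$.

**Definition 2.1** Let $\varepsilon>0$. We write $M\prec_\varepsilon A$ if $M\precsim A$ and $\Phi_M(A)\ge\varepsilon$. The last condition means that some $y\in M$ satisfies

$$
s_q(z-y)\ge\varepsilon,\quad\forall\,z\in A+D.\tag{3}
$$

A point $x_0\in S$ is an *$\varepsilon$-minimal solution* of (P) if no $x\in S$ satisfies $F(x)\prec_\varepsilon F(x_0)$.

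**Remark 2.2** (a) By (3), $M'\precsim M\prec_\varepsilon A\precsim A'$ implies $M'\prec_\varepsilon A'$.

(b) A point is minimal if and only if it is $\varepsilon$-minimal for all $\varepsilon>0$. For $n=1$, Definition 2.1 is essentially one of White's notions of $\varepsilon$-efficiency [16]. The weaker requirement that no $x$ satisfies $F(x)+\varepsilon q\precsim F(x_0)$ only gives weak minimality in the limit (compare with [4, Example 3.7]).

**Definition 2.3** A mapping $\varphi:\mathcal Y_n\to\mathbb R$ is *normalized* if $\sup\varphi-\inf\varphi\le1$. It has *tolerance $\delta>0$ at accuracy $\varepsilon$* if, in every problem (P), each $x_0\in S$ such that

$$
\varphi(F(x_0))<\inf_{x\in S}\varphi(F(x))+\delta\tag{4}
$$

is $\varepsilon$-minimal. We denote by $\delta_n(\varepsilon)$ the supremum of these tolerances over all normalized mappings.

Since $\{0\}\precsim M\precsim\{q\}$ for $M\in\mathcal Y_n$, every monotone and translative mapping is normalized on $\mathcal Y_n$. Definition 2.3 does not require continuity, and it allows $\varphi$ to depend on $\varepsilon$.

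From now on $0<\varepsilon\le1/2$ and $\ell:=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants independent of $\varepsilon$, and $f\asymp g$ means $cg\le f\le Cg$.

If $D$ is symmetric (self-dual and homogeneous) of rank $r$, then it is the cone of squares of a Euclidean Jordan algebra on $Y$ with unit $q$. We use the trace inner product $\langle\cdot,\cdot\rangle$ and the following facts (see [6, Chaps. III and IV]).

- **(J1)** Each $y\in Y$ can be written as $\sum_{i=1}^rt_ie_i$, where $e_1,\dots,e_r$ is a Jordan frame, i.e., an orthonormal system of primitive idempotents with sum $q$. We have $y\in D$ if and only if all $t_i\ge0$, and $\det y:=\prod_it_i$ is a homogeneous polynomial of degree $r$. The cone is self-dual, and its extreme rays are those generated by the primitive idempotents.
- **(J2)** For each $y\in\operatorname{int}D$ there is a linear automorphism $G$ of $D$ such that $Gy=q$ and $\det Gz=\det z/\det y$ for all $z$.
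- **(J3)** A Jordan frame gives an orthogonal decomposition $Y=\bigoplus_i\mathbb Re_i\oplus\bigoplus_{i<j}Y_{ij}$. For any signs $\sigma_i=\pm1$, the linear map that fixes each $e_i$ and multiplies $Y_{ij}$ by $\sigma_i\sigma_j$ preserves $D$.
- **(J4)** If $0\ne v\in Y_{12}$, the section of $D$ by the span of $v,e_1,\dots,e_r$ is linearly isomorphic to $\mathbb S^2_+\times\mathbb R^{r-2}_+$, with $q$ corresponding to $(I,1,\dots,1)$. Here $\mathbb S^2_+$ is the cone of real positive semidefinite $2\times2$ matrices.

Put $\nu:=r$ if $D$ is symmetric, and $\nu:=d$ otherwise. The next lemma is a form of a standard estimate for self-concordant barriers along recession directions (see [13, Chap. 2]). We give a direct proof.

**Lemma 2.4** *The following statements hold:*

*(a) There is a nondecreasing function $p:\operatorname{int}D\to(0,\infty)$, positively homogeneous of degree $\nu$, such that $s_y(z)\le p(z)/p(y)$ whenever $y\le z$. If $D$ is symmetric, one can take $p=\det$.*

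*(b) If $v_1,\dots,v_m\in D$, then $\sum_is_q(v_i)\le\nu\, s_q(\sum_iv_i)$.*

*Proof* (a) The inequality implies that $p$ is nondecreasing, because $s_y(z)\ge1$. If $D$ is symmetric, take $G$ as in (J2). All eigenvalues of $Gz$ are at least one and the largest is $s_y(z)$, so $s_y(z)\le\det z/\det y$.

In the general case let $p(y):=\operatorname{vol}[0,y]$, and suppose that $v:=z-y\neq0$. If $u,u+tv\in[0,y]$ with $t\ge0$, then $tv\le y$, and so $ts_y(v)\le1$. The interval $[0,z]$ contains the segment from $u$ to $u+(t+1)v$, and $t+1\ge t(1+s_y(v))=ts_y(z)$. Thus every chord of $[0,y]$ parallel to $v$ is lengthened in $[0,z]$ by a factor of at least $s_y(z)$. Fubini's theorem gives the result.

(b) Let $\alpha:=s_q(\sum_iv_i)$, $t>0$ and $w_i:=q+t(v_1+\dots+v_i)\le(1+t\alpha)q$. Part (a) gives

$$
\prod_i\Big(1+\frac{t\,s_q(v_i)}{1+t\alpha}\Big)\le\prod_is_{w_{i-1}}(w_i)\le\frac{p(w_m)}{p(q)}\le(1+t\alpha)^\nu,
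$$

and it suffices to compare the derivatives at $t=0$. □

**Lemma 2.5** *Let $D$ be symmetric of rank $r$.*

*(a) For every Jordan frame and every $v\in D$, we have $v\le2^r\sum_i\langle v,e_i\rangle e_i$.*

*(b) Let $m\ge r$, let $f_1,\dots,f_m$ be primitive idempotents, and suppose that $0\le\theta_j\le\rho_j$ and $\varepsilon\le\rho_j$ for all $j$. Then, with $C$ depending only on $m$ and $r$,*

$$
\det\Big(\varepsilon q+\sum_{j=1}^m\theta_jf_j\Big)\le C E_r(\rho),\qquad E_r(\rho):=\sum_{J\subset\{1,\dots,m\},\,|J|=r}\ \prod_{j\in J}\rho_j.
$$

*Proof* (a) The $2^r$ maps in (J3) send $v$ to points of $D$. One of these points is $v$, and their average is $\sum_i\langle v,e_i\rangle e_i$.

(b) Let $y\in\operatorname{int}D$ and take $G$ as in (J2). Since $G$ preserves extreme rays, $Gf_j$ is a multiple of a primitive idempotent. Hence $\det(y+\theta f_j)=\det y\,\det(q+\theta Gf_j)$ is affine in $\theta$.

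It follows that the homogeneous polynomial $\det(\theta_0q+\sum_j\theta_jf_j)$ of degree $r$ has degree at most one in each of $\theta_1,\dots,\theta_m$. Its values on $[0,1]^{m+1}$ lie in $[0,(m+1)^r]$, so its coefficients are bounded in terms of $m$ and $r$. For $\theta_0=\varepsilon$, each of its monomials is at most one of the terms of $E_r(\rho)$. □

## 3 Chains of Finite Sets

An *$\varepsilon$-chain of length $L$* is a sequence $A_0,\dots,A_L\in\mathcal Y_n$ such that $A_k\prec_\varepsilon A_{k-1}$ for $1\le k\le L$. Let $L_n(\varepsilon)$ be the supremum of these lengths. As $\{0\}\prec_\varepsilon\{q\}$, we have $L_n(\varepsilon)\ge1$. We compare this number with the quantity

$$
\beta_n(\varepsilon):=\sup\Big\{\prod_{j=1}^ns_{w_{j+1}}(w_j):\ 2q\ge w_1\ge\dots\ge w_{n+1}=\varepsilon q\Big\},
$$

whose definition involves no set ordering. Each factor is at most $2/\varepsilon$. Together with Lemma 2.4(a), this gives

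$$
2/\varepsilon\le\beta_n(\varepsilon)\le(2/\varepsilon)^{\min\{n,\nu\}}.\tag{5}
$$

Our long chains are lexicographic. For the orthant, the idea is familiar from chains of monomial ideals (see [1]). Here the direction used at each level may depend on the previous levels. We write $\mathbb N=\{0,1,\dots\}$.

**Lemma 3.1** *Let $1\le m\le n$, and for $j\le m$ let $v_j:\mathbb N^j\to D$ be nondecreasing in its last variable. Put*

$$
y(k_1,\dots,k_j):=\sum_{i\le j}v_i(k_1,\dots,k_i),\qquad a_j(k):=y(k_1,\dots,k_{j-1},k_j+1).
$$

*If $I\subset\mathbb N^m$ is finite, and $a_j(k)\le q$ and $s_q(a_j(k)-y(k))\ge\varepsilon$ for all $k\in I$ and $j\le m$, then $L_n(\varepsilon)\ge|I|/2$.*

*Proof* For $k\in I$ let $A_k:=\{a_1(k),\dots,a_m(k)\}\in\mathcal Y_n$. Suppose that $k,k'\in I$ first differ at the index $j$, with $k_j<k'_j$. Then $a_i(k)=a_i(k')$ for $i<j$. Moreover, $a_j(k)\le y(k'_1,\dots,k'_j)$, and the last point is below $y(k')$ and below $a_i(k')$ for all $i\ge j$. Thus $A_k\precsim A_{k'}$, and

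$$
s_q(a_i(k')-a_j(k))\ge s_q(a_i(k')-y(k'))\ge\varepsilon,\quad\forall\, i\le m.
$$

Therefore $A_k\prec_\varepsilon A_{k'}$, and $L_n(\varepsilon)\ge\max\{1,|I|-1\}$. □

The next lemma finds a similar structure in every chain. In its proof, when two trajectories meet the older one is continued, as in the elder rule of persistent homology (see [3]).

**Lemma 3.2** *Given an $\varepsilon$-chain of length $L$, there are a tree on $\{0,\dots,L\}$ with root $0$, and vectors $0\le u_k^-\le u_k^+\le q$ for $1\le k\le L$, with the following properties, where $\Delta_k:=u^+_k-u^-_k$.*

*(a) Every vertex has depth at most $n$.*

*(b) The children of each vertex can be split into at most $n$ classes, and each class can be listed as $k,k',\dots$ so that $u_k^-\le u_k^+\le u_{k'}^-\le u_{k'}^+\le\cdots$.*

*(c) Let $0,k_1,\dots,k_m$ be a path from the root, and put $z_j:=\varepsilon q+\sum_{i=j}^mu_{k_i}^-$, so that $z_{m+1}=\varepsilon q$. Then $z_1\le2q$, and for each $j\le m$ there is $\lambda_j\in D^+(q)$ such that*

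$$
\lambda_j(\Delta_{k_j})\ge\lambda_j(z_{j+1}).\tag{6}
$$

*Proof* Put $A_{L+1}:=\{0\}$. For $0\le t\le L$ choose a map $\pi_t:A_t\to A_{t+1}$ with $\pi_t(y)\le y$. Take any $y_0\in A_0$, and for $1\le k\le L$ take $y_k\in A_k$ satisfying (3) with $A=A_{k-1}$. Define nonincreasing trajectories by

$$
b^k_k:=y_k,\qquad b^k_{t+1}:=\pi_t(b^k_t)\quad(k\le t\le L).
$$

Two trajectories that meet coincide from then on, and all of them meet at time $L+1$.

For $k\ge1$, let $\tau(k)$ be the first time $t\ge k$ at which $b^k_t=b^i_t$ for some $i<k$. The parent of $k$ is the least such $i$. If $i\neq0$, then $\tau(i)>\tau(k)$, since otherwise an index smaller than $i$ would also qualify. Put $a_0:=0$ and $a_k:=b^k_{\tau(k)}$. For a vertex $k$ with parent $i$ define

$$
u_k^-:=a_k-a_i=b^i_{\tau(k)}-a_i,\qquad u_k^+:=b^i_{k-1}-a_i.
$$

Then $0\le u_k^-\le u_k^+\le q$.

Call $k$ *active* at a time $t\le L$ if $k=0$ or $k\le t<\tau(k)$. The active indices have distinct points $b^k_t\in A_t$, so there are at most $n$ of them.

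(a) All proper ancestors of $k$ are active at time $k$.

(b) Consider the nonempty integer intervals $J_k:=\{k-1,\dots,\tau(k)-1\}$. If $t\in J_k$, then either $k=t+1$, or $k$ is a nonzero index active at time $t$. Hence each $t$ lies in at most $n$ intervals. Coloring the intervals greedily in the order of their left endpoints splits them into at most $n$ classes of disjoint intervals. If $k,k'$ have the same parent and $J_{k'}$ lies before $J_k$, then $\tau(k')\le k-1$, and so $u^+_k\le u^-_{k'}$.

(c) We have $z_1=\varepsilon q+a_{k_m}\le2q$. With $k_0:=0$ and $b:=b^{k_{j-1}}_{k_j-1}$,

$$
\Delta_{k_j}-\sum_{i>j}u^-_{k_i}=b-a_{k_m}\ge b-y_{k_m}.
$$

Since $b\in A_{k_j-1}\subset A_{k_m-1}+D$, we have $s_q(b-y_{k_m})\ge\varepsilon$. Now (6) follows from (1). □

In this tree, put $w_k^\pm:=u_k^\pm+\varepsilon q$ and $\gamma(k):=\log s_{w_k^-}(w_k^+)$. Inequality (6) with $j=m$, and Lemma 2.4 applied to each class, give

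$$
s_q(\Delta_k)\ge\varepsilon,\qquad\sum_ks_q(\Delta_k)\le n\nu,\qquad\sum_k\gamma(k)\le n\nu\log(1+1/\varepsilon)\le2n\nu\ell,\tag{7}
$$

where the sums run over the children of any vertex. Thus there are at most $(n\nu/\varepsilon)^m$ vertices of depth $m$, and

$$
L_n(\varepsilon)\le n(n\nu/\varepsilon)^n.\tag{8}
$$

We also use the following form of Kraft's inequality, obtained by summing over one level at a time. If $h_j\ge0$ has sum at most $K_j$ over the children of every vertex, then

$$
\sum_{\text{paths }0,k_1,\dots,k_m}\ \prod_{j=1}^mh_j(k_j)\le K_1\cdots K_m.\tag{9}
$$

**Theorem 3.3** *There is a constant $C$, depending only on $n$ and $\nu$, such that*

$$
\tfrac12(8n)^{-n}\beta_n(\varepsilon)\le L_n(\varepsilon)\le C\,\ell^{\max\{n-2,0\}}\beta_n(\varepsilon).
$$

*Proof* Let $w_1,\dots,w_{n+1}$ be as in the definition of $\beta_n(\varepsilon)$. Put

$$
\mu_j:=s_{w_{j+1}}(w_j),\qquad N_j:=\lfloor\mu_j/(4n)\rfloor,\qquad d_j:=2w_j/\mu_j.
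$$

Discard the indices with $N_j=0$. If none is left, then $\prod_j\mu_j<(4n)^n$ and $L_n(\varepsilon)\ge1$ suffices. Otherwise, apply Lemma 3.1 to the remaining indices, with $v_j:=k_jd_j$ and $I$ given by $0\le k_j<N_j$.

Since $N_jd_j\le w_j/(2n)$, we have $a_j(k)\le q$ and $\sum_{i>j}k_id_i\le w_{j+1}$. Choose $\lambda\in D^+(q)$ with $\lambda(w_j)=\mu_j\lambda(w_{j+1})$. Then

$$
\lambda(a_j(k)-y(k))\ge\lambda(d_j)-\lambda(w_{j+1})=\lambda(w_{j+1})\ge\varepsilon.
$$

As $|I|=\prod_j\max\{1,N_j\}\ge(8n)^{-n}\prod_j\mu_j$, the first inequality follows.

For the second one, we count the vertices of each depth $m\le n$ in the tree of Lemma 3.2. By (5) and (7), at most $n\nu\beta_n(\varepsilon)$ vertices have depth one. Let $m\ge2$, and consider a path $0,k_1,\dots,k_{m-1}$ whose last vertex has $N\ge1$ children. One class contains $N'\ge N/n$ of them. Let $k_m$ be the last member of this class, and define $z_j,\lambda_j$ by Lemma 3.2(c).

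The vector $u^-_{k_m}$ is above the sum of the $\Delta_k$ over the other members of the class. Lemma 2.4(b) and (7) give $(N'-1)\varepsilon\le\nu s_q(u^-_{k_m})$, and so

$$
s_{z_{m+1}}(z_m)=1+s_q(u^-_{k_m})/\varepsilon\ge N/(n\nu).
$$

Let $2\le j\le m-1$, and write $k=k_j$, $\lambda=\lambda_j$. By (6), $\lambda(u_k^+)\ge\lambda(\Delta_k)\ge\varepsilon$. Therefore

$$
s_{z_{j+1}}(z_j)\ge1+\frac{\lambda(u_k^-)}{\lambda(z_{j+1})}\ge\frac{\lambda(u_k^+)}{\lambda(\Delta_k)}\ge\frac{\lambda(w_k^+)}{2\lambda(\Delta_k)}\ge\frac1{2\gamma(k)}.
$$

The last step uses $1-1/t\le\log t$ for $t=\lambda(w_k^+)/\lambda(w_k^-)$. Finally, (6) for $j=1$ gives $s_{z_2}(2q)\ge1/s_q(\Delta_{k_1})$.

The sequence $2q\ge z_2\ge\dots\ge z_{m+1}$, completed by repeating $\varepsilon q$, is admissible for $\beta_n(\varepsilon)$. Multiplying the above estimates, we obtain

$$
N\le n\nu\,\beta_n(\varepsilon)\,s_q(\Delta_{k_1})\prod_{j=2}^{m-1}2\gamma(k_j).
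$$

By (7) and (9), at most $(n\nu)^2(4n\nu\ell)^{m-2}\beta_n(\varepsilon)$ vertices have depth $m$. Summing over $m$ completes the proof. □

**Theorem 3.4** *The following statements hold, with constants that may depend on $n$, $D$ and $q$.*

*(a) $L_1(\varepsilon)\asymp\varepsilon^{-1}$.*

*(b) If $n,d\ge2$, then $L_n(\varepsilon)\ge c\,\varepsilon^{-2}$.*

*(c) $L_n(\varepsilon)\le(2/\varepsilon)^d$. If $D$ is polyhedral, then $L_n(\varepsilon)\asymp\beta_n(\varepsilon)\asymp\varepsilon^{-\min\{n,d\}}$.*

*Proof* Suppose that $m\le n$, that $v_1,\dots,v_m\in D$ have sum at most $q$, and that $\lambda_1,\dots,\lambda_m\in D^+(q)$ satisfy $\lambda_j(v_i)=0$ for $i>j$. Taking $w_j:=\varepsilon q+\sum_{i\ge j}v_i$ gives

$$
\beta_n(\varepsilon)\ge\varepsilon^{-m}\prod_{j=1}^m\lambda_j(v_j).\tag{10}
$$

(a) Use (8), Theorem 3.3 and (10) with $v_1=q$.

(b) Let $v_1:=q/2$, and let $v_2\le q/2$ be a nonzero boundary point of $D$. Take $\lambda_1$ supporting $D$ at $v_2$. Since $D$ is pointed, there is $\lambda_2$ with $\lambda_2(v_2)>0$. Now apply (10) and Theorem 3.3.

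(c) The first bound is the usual hypervolume argument. Let $V(A):=\operatorname{vol}((A+D)\cap[0,2q])$, so that $0\le V\le2^d\operatorname{vol}[0,q]$. If $M\prec_\varepsilon A$ and $y$ is as in (3), then the interior of $[y,y+\varepsilon q]$ is contained in $(M+D)\cap[0,2q]$ and misses $A+D$. Each step of a chain thus increases $V$ by at least $\varepsilon^d\operatorname{vol}[0,q]$.

If $D$ is polyhedral, it has a flag of faces $D=D_1\supsetneq\dots\supsetneq D_{d+1}=\{0\}$. Take small vectors $v_j\in D_j\setminus D_{j+1}$ and functionals $\lambda_j$ exposing $D_{j+1}$. Then (10) with $m=\min\{n,d\}$ and Theorem 3.3 give the lower bounds. The upper bounds follow from (5), (8) and the volume estimate. □

For a nonpolyhedral symmetric cone the exponent stops growing at the rank, and each further point contributes exactly one logarithm.

**Theorem 3.5** *Let $D$ be a nonpolyhedral symmetric cone of rank $r$. Then*

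$$
L_n(\varepsilon)\asymp\varepsilon^{-\min\{n,r\}}\,\ell^{\max\{n-r,0\}},
$$

*with constants that depend only on $n$ and $r$.*

*Proof* If $n\le r$, use (8), Theorem 3.3 and (10) with $v_j=e_j$ and $\lambda_j=\langle e_j,\cdot\rangle$ for a Jordan frame. Assume that $n>r$.

*Step 1: lower bound for $\mathbb S^2_+$.* Identify this cone with the nonnegative polynomials in $x$ of degree at most two. Then $q=1+x^2$ and $s_q(f)=\sup_xf(x)/(1+x^2)$. Since $L_n(\varepsilon)\ge1$, we may assume that $\varepsilon$ is small in terms of $n$.

Let $b:=2n$, and let $N,K$ be the largest integers with $2(b^2+2)N\varepsilon\le1$ and $4nb^{2K+2}\varepsilon\le1$. We apply Lemma 3.1 with

$$
I:=\{k\in\mathbb N^n: k_1,k_n<N,\ 1\le k_2<\dots<k_{n-1}\le K\}.
$$

Put $x_1:=0$ and $x_j:=\sum_{i=2}^jb^{-k_i}$ for $2\le j\le n-1$, and define

$$
v_1:=\varepsilon b^2k_1,\qquad v_j:=\varepsilon b^{2k_j}(x-x_{j-1})^2\quad(1<j<n),\qquad v_n:=\varepsilon k_n(x-x_{n-1})^2.
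$$

Let $k\in I$. All $x_j$ lie in $[0,1]$, so $(x-x_j)^2\le2q$, and

$$
a_j(k)\le\varepsilon\big((b^2+2)N+2nb^{2K+2}\big)q\le q.
$$

Now evaluate at $\xi:=x_{n-1}$. For $1<j<n$ we have $b^{-k_j}\le\xi-x_{j-1}\le2b^{-k_j}$, and hence $\varepsilon\le v_j(\xi)\le4\varepsilon$. Also $v_n(\xi)=0$. The polynomial $a_j(k)-y(k)$ equals $\varepsilon b^2-\sum_{i\ge2}v_i$ for $j=1$, and $b^2v_j-\sum_{i\ge j}v_i$ for $1<j<n$. In both cases its value at $\xi$ is at least

$$
(b^2-4n)\varepsilon\ge2\varepsilon\ge\varepsilon(1+\xi^2).
$$

For $j=n$ it equals $\varepsilon(x-\xi)^2$, and we let $x\to\infty$. Thus $s_q(a_j(k)-y(k))\ge\varepsilon$ for all $j$, and

$$
L_n(\varepsilon)\ge\tfrac12N^2\binom K{n-2}\ge c\,\varepsilon^{-2}\ell^{n-2}.
$$

*Step 2: lower bound for $D$.* Let $A_0,\dots,A_L$ be an $\varepsilon$-chain of sets with at most $n'$ points for a cone $D'$ and a direction $q'$. Consider $D'\times\mathbb R_+$ with direction $(q',1)$, and the sets

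$$
(A_i\times\{k\varepsilon\})\cup\{(0,(k+1)\varepsilon)\},\qquad0\le k<\lfloor1/\varepsilon\rfloor,\quad0\le i\le L.
$$

List them by decreasing $k$ and, for each $k$, by increasing $i$. We claim that they form an $\varepsilon$-chain. Since $s_{(q',1)}(y,t)=\max\{s_{q'}(y),t\}$, the steps with fixed $k$ are inherited from the given chain. When $k+1$ is replaced by $k$, the point $(0,(k+1)\varepsilon)$ is below the whole previous set, and any point of $A_0\times\{k\varepsilon\}$ satisfies (3).

Hence one more point multiplies the number of sets by $\lfloor1/\varepsilon\rfloor$. Start from Step 1 with $n-r+2$ points and do this $r-2$ times. We obtain a chain of length at least $c\,\varepsilon^{-r}\ell^{n-r}$ for $\mathbb S^2_+\times\mathbb R^{r-2}_+$. As $D$ is not polyhedral, some space $Y_{ij}$ in (J3) is nonzero, and (J4) transfers the chain to $D$.

*Step 3: upper bound.* Consider the tree of Lemma 3.2. We replace the weight $\gamma$ by one weight for each dyadic scale. Let $T:=\{2^i\varepsilon:i\in\mathbb N\}\cap[\varepsilon,4]$, so that $|T|\le C\ell$ and $\sum_{t\in T}t\le8$. For $t\in T$ and $w=\sum_it_ie_i\in D$ as in (J1), put

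$$
g_t(w):=\sum_i\min\{t_i,t\}=\min_{h\in[0,q]}\big(\langle w,h\rangle+t\langle q,q-h\rangle\big).
$$

The equality holds because $0\le\langle e_i,h\rangle\le1$, and the minimum is attained at the sum of those $e_i$ with $t_i\le t$. Thus $g_t$ is nondecreasing, with values in $[0,rt]$. By Lemma 3.2(b), the nonnegative weights

$$
\gamma_t(k):=\big(g_t(w_k^+)-g_t(w_k^-)\big)/t
$$

have sum at most $nr$ over the children of any vertex.

Write $w_k^+=\sum_it_ie_i$, where $\varepsilon\le t_i\le2$, and choose $\bar t_i\in T$ with $t_i\le\bar t_i<2t_i$. Using the minimizer $h$ for $w_k^+$ as a candidate for $w_k^-$, we get $\langle\Delta_k,e_i\rangle\le\bar t_i\,\gamma_{\bar t_i}(k)$. Lemma 2.5(a) then gives

$$
\Delta_k\le2^{r+1}\sum_{i=1}^r\gamma_{\bar t_i}(k)\,t_ie_i.\tag{11}
$$

Fix a path $0,k_1,\dots,k_m$ with $r\le m\le n$, and let $z_j,\lambda_j$ be as in Lemma 3.2(c). Starting from $\zeta_{m+1}:=\varepsilon q$, we define for $j=m,\dots,1$ a scale $\rho_j\in T$ and a vector $\zeta_j=\zeta_{j+1}+\theta_jf_j$, where $f_j$ is a primitive idempotent, such that

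$$
0\le\theta_j\le\rho_j,\qquad\theta_jf_j\le2w^-_{k_j},\qquad1\le2^{r+2}nr\,\gamma_{\rho_j}(k_j)\,s_{\zeta_{j+1}}(\zeta_j).\tag{12}
$$

Consider (11) for $k=k_j$. If $\gamma_{\bar t_i}(k)\ge2^{-r-2}$ for some $i$, take $\rho_j:=\bar t_i$, $f_j:=e_i$ and $\theta_j:=0$. Then (12) holds.

Otherwise (11) gives $\Delta_k\le w_k^+/2$, i.e., $w_k^+\le2w_k^-$. Choose $i$ maximizing $\gamma_{\bar t_i}(k)\,t_i\lambda_j(e_i)$, and take $\rho_j:=\bar t_i$, $f_j:=e_i$ and $\theta_j:=t_i$. The first two conditions in (12) hold. The second condition for the indices already treated gives $\zeta_{j+1}\le2nz_{j+1}$. By (6) and (11),

$$
\lambda_j(\zeta_{j+1})\le2n\lambda_j(\Delta_k)\le2^{r+2}nr\,\gamma_{\rho_j}(k)\,\lambda_j(\theta_jf_j)\le2^{r+2}nr\,\gamma_{\rho_j}(k)\,\lambda_j(\zeta_j),
$$

and the third condition follows from (1).

By Lemmas 2.4(a) and 2.5(b),

$$
\prod_{j=1}^ms_{\zeta_{j+1}}(\zeta_j)\le\varepsilon^{-r}\det\zeta_1\le C\varepsilon^{-r}E_r(\rho).
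$$

Together with (12), this shows that every path of length $m$ from the root satisfies

$$
1\le C\varepsilon^{-r}\sum_{\rho\in T^m}E_r(\rho)\prod_{j=1}^m\gamma_{\rho_j}(k_j).
$$

Sum over the paths and apply (9) for each $\rho$. The number of vertices of depth $m$ is at most

$$
C\varepsilon^{-r}(nr)^m\sum_{\rho\in T^m}E_r(\rho)\le C\varepsilon^{-r}(nr)^m\binom mr8^r|T|^{m-r}.
$$

For $m<r$ it is at most $(nr/\varepsilon)^m$. Adding these bounds gives $L_n(\varepsilon)\le C\varepsilon^{-r}\ell^{n-r}$. □

**Remark 3.6** Both bounds in Theorem 3.3 are attained up to constants. Polyhedral cones attain the first one, by Theorem 3.4(c). A Lorentz cone of dimension $d\ge3$ is nonpolyhedral and symmetric of rank two. For $n\ge2$ it satisfies $\beta_n(\varepsilon)\asymp\varepsilon^{-2}$ by (5) and (10), so it attains the second bound by Theorem 3.5.

## 4 Approximate Minimality Through Scalarization

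We first show that chains are the only obstruction to a large tolerance.

**Proposition 4.1** *The following statements hold:*

*(a) A mapping $\varphi:\mathcal Y_n\to\mathbb R$ has tolerance $\delta$ at accuracy $\varepsilon$ if and only if $\varphi(A)-\varphi(M)\ge\delta$ for all $M,A\in\mathcal Y_n$ with $M\prec_\varepsilon A$.*

*(b) $\delta_n(\varepsilon)=1/L_n(\varepsilon)$.*

*(c) There is a monotone and translative mapping $\Theta_\varepsilon$, defined on all nonempty finite subsets of $Y$, such that $\Theta_\varepsilon(\{0\})=0$ and its restriction to $\mathcal Y_n$ has tolerance $\delta_n(\varepsilon/2)$ at accuracy $\varepsilon$.*

*Proof* (a) If the condition holds and $F(x)\prec_\varepsilon F(x_0)$, then $x_0$ violates (4). Conversely, consider a problem whose only values are $M\prec_\varepsilon A$. The point with value $A$ must violate (4), which gives $\varphi(A)\ge\varphi(M)+\delta$.

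(b) If $\varphi$ is normalized, adding the inequalities of part (a) along a longest chain gives $\delta L_n(\varepsilon)\le1$. Conversely, let $H(M)$ be the greatest length of an $\varepsilon$-chain with $A_0\precsim M$. By Remark 2.2(a), $H(A)\ge H(M)+1$ whenever $M,A\in\mathcal Y_n$ and $M\prec_\varepsilon A$. Hence $H/L_n(\varepsilon)$ is normalized and has tolerance $1/L_n(\varepsilon)$.

(c) Define $H(M)$ in the same way for every nonempty finite set $M$, but with chains in $[0,2q]$, and put $H(M):=0$ if there is no such chain. By scaling, the longest chain in $[0,2q]$ has length $L':=L_n(\varepsilon/2)$. The mapping $H$ is monotone, and $t\mapsto H(M+tq)$ equals $0$ for large negative $t$ and $L'$ for large positive $t$. Therefore

$$
\Theta_\varepsilon(M):=\frac1{L'}\int_{\mathbb R}\big(H(M+tq)-H(\{tq\})\big)\,dt
$$

is finite, monotone and translative. If $M,A\in\mathcal Y_n$ and $M\prec_\varepsilon A$, then $H(A+tq)-H(M+tq)$ is nonnegative for all $t$ and at least one for $t\in[0,1]$. Thus $\Theta_\varepsilon(A)-\Theta_\varepsilon(M)\ge1/L'$. □

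Proposition 4.1(b) and Theorems 3.3–3.5 give the main result.

**Theorem 4.2** *Fix $n$, $D$ and $q$. The following statements hold for $0<\varepsilon\le1/2$.*

*(a) If $n\ge2$, then*

$$
\frac{c}{\beta_n(\varepsilon)\log^{n-2}(1/\varepsilon)}\le\delta_n(\varepsilon)\le\frac{2(8n)^n}{\beta_n(\varepsilon)}.
$$

*(b) $\delta_1(\varepsilon)\asymp\varepsilon$, whereas $\delta_n(\varepsilon)\le C\varepsilon^2$ if $n,d\ge2$.*

*(c) If $D$ is polyhedral, then $\delta_n(\varepsilon)\asymp\varepsilon^{\min\{n,d\}}$.*

*(d) If $D$ is a nonpolyhedral symmetric cone of rank $r$, then*

$$
\delta_n(\varepsilon)\asymp\frac{\varepsilon^{\min\{n,r\}}}{\log^{\max\{n-r,0\}}(1/\varepsilon)},
$$

*with constants that depend only on $n$ and $r$.*

In [10, Corollary 4.4] the scalarization mapping depends on a parameter, which is one of the values of $F$. This freedom does not avoid the above bounds.

**Corollary 4.3** *Consider a family of mappings $\varphi_B:\mathcal Y_n\to\mathbb R$, $B\in\mathcal Y_n$.*

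*(a) Suppose that these mappings are normalized and that, in every problem (P), each point satisfying (4) for some $\varphi=\varphi_{F(x)}$, $x\in S$, is $\varepsilon$-minimal. Then $\delta\le\delta_n(\varepsilon)$.*

*(b) Suppose that $n,d\ge2$, that $D$ is polyhedral, and that every problem (P) satisfies*

$$
\bigcup_{x\in S}\mathrm S(\varphi_{F(x)}\circ F,S)\subset\mathrm M^l(F,S).\tag{13}
$$

*Then $(y,z)\mapsto\varphi_{\{q\}}(\{y,z\})$ is not piecewise affine, i.e., $[0,q]^2$ cannot be covered by finitely many polytopes on each of which it is affine.*

*Proof* Put $\varphi:=\varphi_{\{q\}}$.

(a) Let $M\prec_\varepsilon A$, and consider a problem whose values are $M$, $A$ and $\{q\}$. By Remark 2.2(a), only the value $M$ is $\varepsilon$-minimal. Thus $\varphi\circ F$ attains its minimum at this value, and $\varphi(A)\ge\varphi(M)+\delta$. Now apply Proposition 4.1(a).

(b) The same problem with $M\prec A$ shows that $\varphi$ is strictly monotone. Suppose that it is piecewise affine on pairs of points, and identify pairs $M,A\in\mathcal Y_2$ with quadruples of points. By (1) and (2), the quadruples with $M\precsim A$ form a finite union of polytopes on each of which $f:=\varphi(A)-\varphi(M)$ and $g:=\Phi_M(A)$ are affine. There $g\ge0$, and $g>0$ implies $f>0$.

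Take one of these polytopes on which $g$ is not identically zero. The set $\{g>0\}$ is dense in it, so $f\ge0$. Comparing the values at the vertices gives $f\ge cg$. By Proposition 4.1(a), a positive multiple of $\varphi$ is then normalized on $\mathcal Y_2$ and has a tolerance of order $\varepsilon$ for every $\varepsilon$. This contradicts Theorem 4.2(b). □

On the other hand, one augmentation of the Hamel–Löhne mapping comes within a factor $\log^2(1/\varepsilon)$ of the orders in Theorem 4.2(c), (d) at all accuracies simultaneously.

**Corollary 4.4** *Let $0<\eta<1$, and define*

$$
\Theta:=\sum_{i\ge1}\frac{\Theta_{2^{-i}}}{i(i+1)},\qquad\varphi_B:=(1-\eta)\Phi_B+\eta\,\Theta\quad(B\in\mathcal Y_n).
$$

*Each $\varphi_B$ is monotone and translative. On $\mathcal Y_n$ it has tolerance $c\,\eta\,\delta_n(\varepsilon/4)/\log^2(1/\varepsilon)$ at every accuracy $\varepsilon\le1/2$, where $c$ is an absolute constant. Inclusion (13) holds, and it is an equality if $S$ is finite and $\eta$ is small enough, depending on the problem.*

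*Proof* If $M\subset[-tq,tq]$, then $|\Theta_{2^{-i}}(M)|\le t$. So the series converges to a monotone and translative mapping. Given $\varepsilon$, choose $i$ with $2^{-i}\le\varepsilon<2^{1-i}$. If $M,A\in\mathcal Y_n$ and $M\prec_\varepsilon A$, then Proposition 4.1 gives

$$
\varphi_B(A)-\varphi_B(M)\ge\frac{\eta\,\delta_n(2^{-i-1})}{i(i+1)}\ge\frac{c\,\eta\,\delta_n(\varepsilon/4)}{\log^2(1/\varepsilon)}.
$$

In particular, $\varphi_B$ is strictly monotone on $\mathcal Y_n$, and (13) follows.

Let $S$ be finite and $x_0\in\mathrm M^l(F,S)$. If $F(x)\precsim F(x_0)$, then also $F(x_0)\precsim F(x)$, and $\varphi_{F(x_0)}$ takes the same value at both sets. For the finitely many other points, $\Phi_{F(x_0)}(F(x))>0$. Hence $x_0$ minimizes $\varphi_{F(x_0)}\circ F$ for all small $\eta$. □

**Remark 4.5** (a) Corollary 4.4 follows the augmentation scheme of Steuer and Choo [15]. Corollary 4.3(b) shows that, for polyhedral cones and $n,d\geq 2$, their linear term cannot be replaced by any piecewise affine one. This excludes finite sums, maxima and minima of Hamel–Löhne mappings with finite parameter sets.

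(b) The hypervolume argument in Theorem 3.4(c) guarantees the tolerance $(\varepsilon/2)^d$. By Theorem 4.2, this order is optimal among all scalarizations for polyhedral cones with $n\ge d$. It is improved by a power of $\varepsilon$ if $n<d$, and for every fixed $n$ if the cone is symmetric and nonpolyhedral, since then $r<d$. For example, for the real positive semidefinite $r\times r$ matrices and $n\ge r\ge2$, the exponent drops from $r(r+1)/2$ to $r$, up to the logarithmic factor.

(c) The bounds concern mappings and processes that serve all problems with values in $\mathcal Y_n$. They do not apply to a mapping designed for a single problem, and they do not affect the uniqueness test of [10, Corollary 4.4(b)].

## 5 Conclusions

For problems with at most $n$ points in each value, the best scalar tolerance for $\varepsilon$-minimality is the reciprocal of the length of a longest $\varepsilon$-chain. For fixed $n$, we have found its exact order for polyhedral and symmetric cones, and its order up to a logarithmic factor for every closed, pointed, solid and convex cone of finite dimension. The linear transfer of errors available for weak minimal solutions, and for minimal solutions of vector problems, is already lost for two points in the plane.

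Three questions remain open. The first is the dependence on $n$ when $n$ grows with $1/\varepsilon$. The second is the exact logarithmic factor for other cones. The third is whether the loss of $\log^2(1/\varepsilon)$ in Corollary 4.4 can be avoided by a single mapping.
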